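\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Avg}{\operatorname{Avg}}
\newcommand{\Grad}{\operatorname{Grad}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Compressed Differentially Private Distributed Optimization\\ with Condition-Number-Free Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately $n$ agents can minimize a sum of $\mu$-strongly convex and $L$-smooth functions on $\R^d$ when their messages are compressed and the whole transcript must be $\epsilon$-differentially private. Private gradient tracking with linear convergence protects only affine changes of a cost function. We give an algorithm that protects every change of the gradient by at most $\delta$. Its mean-square error is $O\big(d^2\delta^2\log^3(2\min\{L/\mu,d\})/(n\mu^2\epsilon^2)\big)$, and is therefore bounded uniformly in $L$. Once $n$ exceeds a fixed polynomial in $d$, the logarithm disappears, and for $\epsilon\le d$ the error is minimax optimal up to an absolute constant for every condition number. The algorithm works with any contractive compressor on any strongly connected directed graph, and removes the initial error at an accelerated linear rate.
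\end{abstract}

\section{Introduction}
Distributed optimization lets a network of sensors, robots or data holders solve a common problem without pooling their data. The messages they exchange still depend on those data. Differential privacy limits what an observer of all messages can learn, at a price in accuracy.

Huang et al.~\cite{HMV} obtained differential privacy with decaying stepsizes and Laplace noise. Ding et al.~\cite{Ding} achieved linear convergence by perturbing a gradient tracking method. Their privacy guarantee requires adjacent cost functions to differ by an \emph{affine} function, as does the recent method of Maithripala et al.~\cite{MQL}. General bounded changes of the gradient are covered by F.~Xie et al.~\cite{XLC}, whose stepsizes are summable, so that the limit depends on the initial point. One can also divide the privacy budget among the iterations of an accelerated method~\cite{Kuru}, but the resulting error bounds grow polynomially with the condition number $\kappa=L/\mu$. Temporally correlated noise~\cite{DNPR,Kairouz} is a natural remedy. Under concentrated differential privacy, Choquette-Choo et al.~\cite{CC} proved near-optimal bounds for such noise in linear regression, and treated general strongly convex costs numerically.

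Limited bandwidth is a second concern. Contractive compressors have been combined with gossip~\cite{KSJ}, gradient tracking~\cite{Liao} and exact diffusion~\cite{AY}. The work closest to ours is that of A.~Xie et al.~\cite{CPGT}. Their algorithm CPGT converges linearly under such compressors and has the same limit as the method of~\cite{Ding}. For a fixed graph and a fixed lossy compressor, its proved time constant is of order $\kappa^3$. Its privacy again requires affine differences, and the sequel~\cite{PGTC} relaxes this only for bounded gradients over a finite horizon.

In this paper we ask whether protecting all bounded changes of a gradient forces the error to grow with $\kappa$. We show that it does not. Put
\begin{equation}\label{eq:R}
\cR=\frac{d^2\delta^2}{n\mu^2\epsilon^2}.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item We propose a Compressed Private Three-Phase algorithm (CPTP). Its mean-square error is $O(\cR\log^3(2\min\{\kappa,d\}))$ in general, and $O(\cR)$ when $n$ is at least a fixed polynomial in $d$ (Theorem~\ref{th:main}). The initial error decays with a time constant of order $\sqrt\kappa\log(n\kappa)$.
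\item CPTP is $\epsilon$-differentially private without the affine restriction (Theorem~\ref{th:priv}). A standard type of argument shows that every private protocol has error $\Omega(\cR)$ for $\epsilon\le d$ (Theorem~\ref{th:low}). To our knowledge, no earlier upper bound in this model matches it uniformly in $\kappa$, even up to logarithms of $d$.
\end{enumerate}

Section~\ref{sec:pre} sets up the problem. Section~\ref{sec:main} presents CPTP and its guarantees, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\mathbb B(c,R)$ is a closed ball, and a bar denotes an average over agents. Logarithms are natural. The letter $C$ denotes absolute constants that may change from line to line. $\Ent$ is differential entropy, $\KL$ is relative entropy, and $\gamma$ is the standard Gaussian density. The letter $\xi$ denotes a fresh random vector in $\R^d$ with density proportional to $e^{-d\|\xi\|}$. Its norm is Gamma distributed, so $\E\|\xi\|^2\le2$ and $\E\|\xi\|^4\le24$.

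\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{Distributed Optimization}
Each of $n\ge2$ agents holds a private function $f_i:\R^d\to\R$. They seek the minimizer $x^*$ of $F=\frac1n\sum_if_i$, whose minimum value is $F^*$.
\begin{assumption}\label{as:f}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$ are public.
\end{assumption}
The agents start from a public point $x_0$. We write $G_0=\max_i\|\nabla f_i(x_0)\|$. The algorithm is not given a bound on $G_0$.

\subsection{Basics of Graph Theory}
\begin{assumption}\label{as:g}
The agents communicate in synchronous rounds over a known strongly connected directed graph of diameter $D$.
\end{assumption}
This covers the connected undirected graphs of~\cite{CPGT}. We fix a shortest-path in-tree and a shortest-path out-tree, both rooted at agent $1$. The root is not trusted.

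\subsection{Compression Method}
\begin{assumption}\label{as:c}
There is $\varphi\in[0,1)$ such that the compressor $\mathcal C$ obeys $\E\|\mathcal C(x)-x\|^2\le\varphi\|x\|^2$ for every $x\in\R^d$. Different calls use independent randomness.
\end{assumption}
In each round, an edge either carries one output of $\mathcal C$ or is silent. Local computation is not charged.

\subsection{Differential Privacy}
We use the definitions of~\cite{Ding,CPGT}.
\begin{definition}
Two function sets satisfying Assumption~\ref{as:f} are $\delta$-adjacent if they differ at a single agent $i$ and $\sup_x\|\nabla f_i(x)-\nabla f_i'(x)\|\le\delta$.
\end{definition}
\begin{definition}
An algorithm is $\epsilon$-differentially private if its complete transcripts $\mathcal H$ and $\mathcal H'$ on any two $\delta$-adjacent sets satisfy $\mathbb P(\mathcal H\in O)\le e^\epsilon\,\mathbb P(\mathcal H'\in O)$ for every measurable $O$.
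\end{definition}
Assumption~4 of~\cite{CPGT} additionally requires $\nabla f_i-\nabla f_i'$ to be constant. We do not impose it.

\section{Main Results}\label{sec:main}
Algorithm~\ref{alg} summarizes CPTP. Throughout, $P=25d^{24}$ and $n_0=C_0P^{52}$, where $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{CPTP Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0$, $\mu$, $L$, $\epsilon$, $\delta$ and the two trees.
\STATE \textbf{Phase 1:} run the accelerated iteration~\eqref{eq:agd}.
\STATE \textbf{Phase 2:} build the reduced problem~\eqref{eq:Phi}. Use the short version if $\kappa\le d$ and $n<n_0$, and the long version otherwise.
\STATE \textbf{Phase 3:} solve the reduced problem by momentum stages if $n<n_0$, and by sampling stages if $n\ge n_0$.
\STATE \textbf{Output:} the common point $x^\infty$.
\end{algorithmic}
\end{algorithm}

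\subsection{Algorithm Description}
Phase 1 removes the initial error. Phase 2 replaces $\kappa$ by a polynomial in $n$ and $d$. Phase 3 loses only a polylogarithm of this new condition number, and only a constant in large networks.

Let $\epsilon_0=2^{-14}\epsilon$. By rescaling the arguments and values of the cost functions, we assume
\[
\mu=1,\qquad L=\kappa,\qquad \delta=\epsilon_0/d .
\]
With $r=n^{-1/2}$, we then have $r^2=2^{28}\cR$.

\paragraph{Averaging.}
All communication goes through one routine, $\Avg((v_i)_i;\tau)$, with inputs $v_i$ and tolerance $\tau$. It repeatedly compresses a residual, as in~\cite{KSJ,HCYY}. Agent $i$ keeps a reference $m_i$, initially zero, which its parent in the in-tree also knows. Once its children have finished, it forms $s_i=v_i+\sum_{j\text{ child of }i}m_j$. It sends $\mathcal C(s_i-m_i)$ and adds this vector to $m_i$. It repeats this until $\|s_i-m_i\|\le\tau$, and then falls silent. The root's messages are relayed unchanged along the out-tree, and every agent returns $m_1/n$.

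A private gradient query at noise level $\sigma$ is
\[
\Grad(x,\sigma)=\Avg\big((\nabla f_i(x)+\sigma\xi_i)_i;\ \sigma r\big).
\]

\paragraph{Phase 1.}
This is Nesterov's method with geometrically decreasing noise; compare~\cite{Kuru}. Let $\theta=\kappa^{-1/2}$ and $q=1-\theta/4$. Query $\Grad(x_0,1)$, and let $K\ge1$ be the least integer with $q^K(\|\Grad(x_0,1)\|+r)\le r$. Starting from $z_0=x_0$, perform for $0\le t<K$
\begin{equation}\label{eq:agd}
\begin{aligned}
p_t&=(x_t+\theta z_t)/(1+\theta), & g_t&=\Grad(p_t,\sqrt\kappa\,q^{t-K}),\\
x_{t+1}&=p_t-g_t/\kappa, & z_{t+1}&=(1-\theta)z_t+\theta p_t-\theta g_t .
\end{aligned}
\end{equation}

\paragraph{Phase 2.}
The long version rounds a sublevel set of $F$ by a noisy form of the shallow-cut ellipsoid method~\cite{GLS}. Let $S=\lceil\log_2\kappa\rceil$ and $R_s=2^sd^{11}r$. The agents maintain an ellipsoid $\{c+Bu:\|u\|\le1\}$, initially $\mathbb B(x_K,2R_S)$, and process the levels $s=S,\dots,0$.

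A \emph{sweep} at level $s$ queries $g=\Grad(p,200d^4(s+1)^3)$ at the $2d$ test points $p=c\pm B_k/(8d)$, where $B_k$ are the columns of $B$. If some answer has $\|B^Tg\|>R_s^2$, the agents take the first such answer, put $w=B^Tg/\|B^Tg\|$, and \emph{cut}: they replace the ellipsoid by
\begin{equation}\label{eq:cut}
\Big\{c+Bu:\ \|u\|^2+\tfrac1d\big(\ip wu+1\big)\big(\ip wu-\tfrac1{4d}\big)\le1\Big\}.
\end{equation}
The level ends after a sweep without a cut, or after $100d^3(s+1)$ sweeps. Its last center is denoted by $c^{(s)}$.

With the final $c$ and $B$, set
\[
M=I+r^2(BB^T)^{-1},\qquad b=M^{-1/2}\Grad(c,1),\qquad\lambda=nP^6 .
\]
In the coordinates $x=c+M^{-1/2}y$, agent $i$ privately defines
\begin{align*}
\psi_i^0(y)&=f_i(x)-f_i(c)-\ip{\nabla f_i(c)}{x-c}-\tfrac12\|x-c\|^2,\\
\psi_i(y)&=\min_u\big\{\psi_i^0(u)+\tfrac\lambda2\|u-y\|^2\big\}.
\end{align*}
The short version performs no sweeps. It takes $c=x_K$, $M=I$, $b=\Grad(c,1)$, $\lambda=\kappa$ and $\psi_i=\psi_i^0$. In both versions $\psi_i$ is convex, $\lambda$-smooth and nonnegative, and $\psi_i(0)=0$. The reduced problem is to minimize
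\begin{equation}\label{eq:Phi}
\Phi=\frac1n\sum_i\phi_i,\qquad \phi_i(y)=\psi_i(y)+\tfrac12\|y\|^2+\ip by .
\end{equation}
Its minimizer and minimum are $y^*$ and $\Phi^*$.

\paragraph{Phase 3.}
Reset the references $m_i$ to zero. Let $N=\lceil19\log P\rceil$ in the long version and $N=\lceil19\log(2\kappa)\rceil$ in the short version. Starting from $y=0$, run one stage at each noise level $\sigma=1.02^s$, for $s=N,\dots,1$. A stage starts at the current point, called $y_0$, and returns a point $y^+$.

\emph{Momentum stage.} Let $T=2^J$ be the least power of two with $T\ge2^{12}(\lambda+1)$, and put $h=4/T$ and $\varsigma=\sigma J/\sqrt d$. Consider the $2T-1$ dyadic subintervals $I$ of $I_0=\{0,\dots,T-1\}$. Give them the weights $a_{I_0}=1$ and $a_I=J^{-1/2}$ for $I\ne I_0$, so that $\sum_{I\ni t}a_I^2=2$ for every $t$. Agent $i$ holds one momentum for each interval. It initializes them as $(u_{i,I})_I=\varsigma\zeta_i$, where $\zeta_i$ has the nearly Gaussian density $\nu$ of Lemma~\ref{le:nu}. For $0\le t<T$ it draws $\omega_{i,t}\sim\mathcal N(0,T\varsigma^2I_d)$, and the agents perform
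\begin{equation}\label{eq:mom}
\begin{aligned}
u_{i,I}&\leftarrow u_{i,I}-ha_I\big(\nabla\phi_i(y_t)+\omega_{i,t}\big)\quad\text{for all }I\ni t,\\
v_{i,t}&=\sum_{I\ni t}a_Iu_{i,I},\qquad y_{t+1}=y_t+h\Avg\big((v_{i,t})_i;\ r/T\big).
\end{aligned}
\end{equation}
The stage returns $y^+=\frac1T\sum_{t<T}y_t$.

\emph{Sampling stage.} Let $T=(3\lambda P)^2$. Each agent sets a counter $k_i=1$. At step $0\le t<T$ it computes
\[
g_i=\nabla\psi_i(y_t),\qquad w_i=\sigma k_i^2,\qquad \pi_i=\frac1T\Big(1+\frac{\|g_i\|}{w_i}\Big).
\]
With probability $\pi_i$ it \emph{fires}: it sets $v_i=w_ig_i/(w_i+\|g_i\|)+w_i\xi_i$ and increases $k_i$ by one. Otherwise it sets $v_i=0$. With $\Pi$ the projection onto $\mathbb B(0,Pr)$,
\begin{equation}\label{eq:samp}
y_{t+1}=\Pi\Big(y_t-\Avg\big((v_i)_i;\ r/(PT)\big)-(y_t+b)/T\Big).
\end{equation}
Since $\|g_i\|\le\lambda Pr$, we always have $\pi_i\le1/2$. The stage returns $y^+=y_T$.

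\paragraph{Output.}
Let $y$ be the result of the last stage. The short version outputs $x^\infty=c+M^{-1/2}y$. The long version projects this point successively onto $\mathbb B(c^{(s)},3R_s)$ for $s=0,\dots,S$, then onto $\mathbb B(x_K,R_S)$, and outputs the result.

\begin{remark}
The dyadic intervals come from tree aggregation~\cite{DNPR,Kairouz}. In~\eqref{eq:mom}, however, each noise vector is also a momentum that responds to the gradient. Noise and response are thus matched as in the fluctuation--dissipation relation~\cite{Kubo}, and an entropy argument shows that the noise cannot accumulate in the objective value. The final averaging argument follows Wang et al.~\cite{Wang}, who treat noiseless Hamiltonian dynamics. The sampling stage builds on gradient centering~\cite{JZ} and importance sampling~\cite{ZZ}.
\end{remark}

\subsection{Convergence Analysis of CPTP}
Assumptions~\ref{as:f}--\ref{as:c} are in force in the following lemmas.

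\begin{lemma}\label{le:avg}
The output of $\Avg((v_i)_i;\tau)$ is within $\tau$ of $\bar v$. Let $v_i'$ and $\tau'$ be the inputs and tolerance of the preceding call, taken as zero at the start and after a reset. Put $Y=\sum_i\|v_i-v_i'\|+n(\tau+\tau')$. Given the inputs and the past, the expected duration of the call is at most $CD(1-\varphi)^{-1}\log(2n+Y/\tau)$ rounds.
\end{lemma}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

Since $\E\|\bar\xi\|^4\le3\E\|\xi\|^4/n^2$, the error $e=\Grad(x,\sigma)-\nabla F(x)$ satisfies, given the past,
\begin{equation}\label{eq:err}
\E\|e\|^4\le C\sigma^4r^4 .
\end{equation}
We write $e_{\rm in}$ and $e_c$ for the errors of $\Grad(x_0,1)$ and $\Grad(c,1)$.

\begin{lemma}\label{le:agd}
Let $\Psi_t=F(x_t)-F^*+\frac12\|z_t-x^*\|^2$. Given the first query,
\[
(\E\Psi_t^2)^{1/4}\le C\sqrt\kappa\,q^{t-K}(r+\|e_{\rm in}\|),\qquad 0\le t\le K.
\]
In particular, $\E\Psi_K^2\le C\kappa^2r^4$ unconditionally.
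\end{lemma}
\begin{proof}See Appendix~\ref{app:A}.\end{proof}

The next lemma removes $\kappa$ from the problem.

\begin{lemma}\label{le:round}
In the long version there is an event $\Omega$, determined before Phase 3, such that $\E[\|x^\infty-x^*\|^2\mathbf 1_{\Omega^c}]\le Cr^2$. On $\Omega$ we have $\|c+M^{-1/2}y^*-x^*\|\le\|e_c\|+2r$ and
\begin{equation}\label{eq:normal}
\|b\|\le Pr,\qquad \frac1n\sum_i\max_{\|u\|\le r/P}\psi_i(u)\le Pr^2 .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:B}.\end{proof}

In the next two lemmas, expectations are conditional on the past of the stage.

\begin{lemma}\label{le:mom}
For $\sigma\ge1$ and $\Delta=\Phi(y_0)-\Phi^*$, a momentum stage satisfies
\[
\E\Phi(y^+)-\Phi^*\le0.9\,\Delta+C\sigma^2J^3r^2 .
\]
Moreover, $\E\|y_t-y^*\|^2\le C(\Delta+\sigma^2J^3r^2)$ for all $t\le T$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:C}.\end{proof}

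\begin{lemma}\label{le:samp}
Suppose that~\eqref{eq:normal} holds, $n\ge n_0$, $1\le\sigma\le\sqrt P$ and $\|y_0\|\le Pr$. With $y^\circ=(1-P^{-2})y^*$, a sampling stage satisfies
\[
\E\|y^+-y^\circ\|^2\le0.9\,\|y_0-y^\circ\|^2+C\sigma^2r^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:D}.\end{proof}

We state the main theorem in the original units.

\begin{theorem}\label{th:main}
Suppose Assumptions~\ref{as:f}--\ref{as:c} hold, and let $\epsilon,\delta>0$. Then CPTP stops almost surely with a common output $x^\infty$, and
\[
\E\|x^\infty-x^*\|^2\le C\,\frac{d^2\delta^2}{n\mu^2\epsilon^2}\times
\begin{cases}
\log^3\big(2\min\{\kappa,d\}\big), & n<n_0,\\
1, & n\ge n_0,
\end{cases}
\]
where $n_0\le(2d)^C$. The expected number of communication rounds is at most
\begin{equation}\label{eq:rounds}
\frac{CD}{1-\varphi}\Big[\sqrt\kappa\,\log(n\kappa)\,\log\Big(2+\frac{G_0}{\mu\sqrt{\cR}}\Big)+(nd)^C\Big].
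\end{equation}
\end{theorem}

\begin{proof}
(a) \emph{Accuracy.} Since $\nabla\Phi(0)=b$, we have $\|y^*\|\le\|b\|$ and $\Phi(0)-\Phi^*\le\|b\|^2/2$. We also use $0.9^{19}\le e^{-2}$ and $\sum_s0.9^s\,1.02^{2s}\le C$.

Consider the long version on $\Omega$. If $n<n_0$, then $\kappa>d$ and $J\le C\log(2d)$. Iterating Lemma~\ref{le:mom} shows that the final point satisfies
\[
\tfrac12\E\|y-y^*\|^2\le0.9^NP^2r^2+CJ^3r^2\le CJ^3r^2 .
\]
If $n\ge n_0$, then Lemma~\ref{le:samp} applies at every stage, because $1.02^N\le\sqrt P$. Together with $\|y^\circ-y^*\|\le r$, it gives $\E\|y-y^*\|^2\le Cr^2$. We have $M\succeq I$, and on $\Omega$ all the output balls contain $x^*$ (Appendix~\ref{app:B}). Hence $\|x^\infty-x^*\|\le\|y-y^*\|+\|e_c\|+2r$ on $\Omega$. Lemma~\ref{le:round} and~\eqref{eq:err} complete both cases.

In the short version, $\Phi$ equals $F+\ip{e_c}{\cdot}$ up to a translation and a constant, so $\|c+y^*-x^*\|\le\|e_c\|$. Lemma~\ref{le:agd} and $\|\nabla F\|^2\le2\kappa(F-F^*)$ give $\E\|b\|^2\le C\kappa^2r^2$. Here $0.9^N\le\kappa^{-2}$ and $J\le C\log(2\kappa)$. Lemma~\ref{le:mom} therefore gives the error $Cr^2\log^3(2\kappa)$.

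(b) \emph{Rounds.} We apply Lemma~\ref{le:avg} and Jensen's inequality to each call. The first call has $\E Y/\tau\le Cn^2(1+G_0/r)$. Condition on it. Since $\|p_t-x^*\|^2\le2\Psi_t$, Lemma~\ref{le:agd} gives $\E Y/\tau\le Cn^2\kappa(1+\|e_{\rm in}\|/r)$ for each call in~\eqref{eq:agd}. Also
\[
K\le1+4\sqrt\kappa\log\big(1+(G_0+\|e_{\rm in}\|)/r\big).
\]
By~\eqref{eq:err}, Phase 1 is covered by the first term of~\eqref{eq:rounds}.

Put $\Lambda=nd(S+1)$. Phases 2 and 3 make at most $\Lambda^C$ calls. A cut at most doubles the operator norm $\|B\|$ and moves $c$ by at most $\|B\|$. Thus all centers and test points lie within $r\exp(\Lambda^C)$ of $x_K$, and Lemma~\ref{le:agd} gives $\E\|b\|^2\le\exp(\Lambda^C)$. The inputs of a momentum stage obey a bound of the same form, by Lemmas~\ref{le:mom} and~\ref{le:nu} and $\|\nabla\phi_i(y)\|\le(\lambda+1)\|y\|+\|b\|$. In a sampling stage, $w_i\le\sigma T^2$. Every call in these phases therefore has $\E Y/\tau\le\exp(\Lambda^C)$. They take at most $D(1-\varphi)^{-1}\Lambda^C$ rounds in expectation, and $\Lambda^C\le(nd)^{2C}+(S+1)^{2C}$ with $(S+1)^{2C}=O(\sqrt\kappa)$.
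\end{proof}

\begin{remark}
Calibrating the coordinatewise Laplace noise of CPGT to Euclidean adjacency requires a factor $\sqrt d$, as in~\cite{MQL}. Its error is then of order $\cR$. Theorem~\ref{th:main} retains this order for general adjacency in large networks, and loses at most $\log^3(2d)$ otherwise. The first term of~\eqref{eq:rounds} is the complexity of a linearly convergent method, with $\sqrt\kappa\log(n\kappa)$ in place of the $\kappa^3$ of~\cite[Theorem~1]{CPGT}. The second term depends on neither $L$ nor $x_0$.
\end{remark}

\begin{remark}
The constants and the degree of $n_0$ are very large, and we make no claim of practical efficiency. The long version also uses exact local proximal steps. The accuracy proof of the short version does not use $\kappa\le d$ or $n<n_0$. That version, with momentum stages, always has error $O(\cR\log^3(2\kappa))$. It accesses the costs only through gradients and makes $O(\kappa\log(2\kappa))$ calls after Phase 1.
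\end{remark}

\subsection{Differential Privacy}
\begin{theorem}\label{th:priv}
Suppose Assumptions~\ref{as:f}--\ref{as:c} hold. Then CPTP is $\epsilon$-differentially private for all $\delta$-adjacent function sets. This remains true if the adversary also sees every uncompressed input of $\Avg$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:E}.\end{proof}

For comparison we record a lower bound. It combines the volume argument of~\cite{HT} with the conditional independence of inputs given a transcript, as used in~\cite{McG}. A \emph{protocol} is any procedure, of finite or infinite length, in which each message is determined by the sender's cost, the sender's independent randomness and the earlier messages.

\begin{theorem}\label{th:low}
Let $\epsilon\le d$. For every $\epsilon$-differentially private protocol and every estimate $\hat x$ computed by one of the agents,
$\sup\E\|\hat x-x^*\|^2\ge\cR/338$,
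where the supremum is over the costs satisfying Assumption~\ref{as:f}. Hence, for $n\ge n_0$, the minimax error is $\Theta(\cR)$ with absolute constants, for every $L\ge\mu$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:F}.\end{proof}

\section{Conclusion}\label{sec:con}
Compressed distributed optimization can protect arbitrary bounded changes of a gradient with an error that does not grow with the condition number. For $\epsilon\le d$, the resulting accuracy is optimal up to an absolute constant in large networks, and up to $\log^3(2\min\{\kappa,d\})$ in all networks. It remains open whether a logarithm is necessary for few agents in high dimension, and how far the additive term in~\eqref{eq:rounds} can be reduced.

\appendix
\section{The proofs of Lemmas~\ref{le:avg} and~\ref{le:agd}}\label{app:A}
\subsection{The proof of Lemma~\ref{le:avg}}
Let $n_i$ be the size of the subtree of agent $i$. By induction from the leaves, the final $m_i$ is within $n_i\tau$ of the sum of the inputs in that subtree. This proves the first claim. It also shows that the initial residual of every agent has norm at most $Y$.

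By Assumption~\ref{as:c} and Markov's inequality, the probability that some agent generates more than $k\ge1$ messages is at most $n\varphi^kY^2/\tau^2$. The largest number of messages thus has expectation at most $C(1-\varphi)^{-1}\log(2n+Y/\tau)$. Both trees have depth at most $D$, which gives the second claim.

\subsection{The proof of Lemma~\ref{le:agd}}
First take one step with the exact gradient $g=\nabla F(p_t)$. Let $w=(1-\theta)(z_t-x^*)+\theta(p_t-x^*)$. Then
\begin{align*}
F(x_{t+1})&\le F(p_t)-\tfrac{\theta^2}2\|g\|^2,\\
\tfrac12\|z_{t+1}-x^*\|^2&\le\tfrac{1-\theta}2\|z_t-x^*\|^2+\tfrac\theta2\|p_t-x^*\|^2-\theta\ip gw+\tfrac{\theta^2}2\|g\|^2 .
\end{align*}
Since $\theta w=\theta(p_t-x^*)+(1-\theta)(p_t-x_t)$, adding these and using strong convexity gives $\Psi_{t+1}\le(1-\theta)\Psi_t$.

A gradient error $e$ moves $x_{t+1}$ by $\|e\|/\kappa$ and $z_{t+1}$ by $\theta\|e\|$. The function $\sqrt{F-F^*}$ is $\sqrt{\kappa/2}$-Lipschitz, so the actual step satisfies
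\[
\sqrt{\Psi_{t+1}}\le(1-\theta/2)\sqrt{\Psi_t}+\theta\|e\| .
\]
Minkowski's inequality, \eqref{eq:err} and induction give $(\E\Psi_t^2)^{1/4}\le q^t\sqrt{\Psi_0}+C\sqrt\kappa\,q^{t-K}r$. Finally, $\sqrt{\Psi_0}\le\|\nabla F(x_0)\|\le q^{-K}(r+\|e_{\rm in}\|)$ by the choice of $K$.

\section{The proof of Lemma~\ref{le:round}}\label{app:B}
Call level $s$ \emph{good} if all its query errors satisfy $\|e\|^2\le R_s^2/(16d)$. For level $0$ we also require $\|e_c\|\le R_0$. Let $\Omega$ be the event that $\|x_K-x^*\|\le R_S$ and all levels are good. In (a) and (b) we assume that $\|x_K-x^*\|\le R_S$ and that the levels $S,\dots,s$ are good.

(a) \emph{The ellipsoid contains $\mathcal L_s=\{x:F(x)-F^*\le R_s^2/(16d)\}$ throughout level $s$.} The initial ball contains $\mathcal L_S$, and these sets shrink as $s$ decreases. It suffices to check a cut. For an answer $g$ with error $e$ at a test point $p$, strong convexity gives
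\begin{equation}\label{eq:sep}
\ip g{x-p}\le F(x)-F(p)+\|e\|^2/2\qquad\text{for all }x .
\end{equation}
For $x=c+Bu\in\mathcal L_s$, the right side is at most $R_s^2/(8d)$. If $\|B^Tg\|>R_s^2$, it follows that $-1\le\ip wu\le1/(4d)$. Hence $x$ belongs to~\eqref{eq:cut}.

(b) \emph{Level $s$ ends with a sweep without a cut.} Complete the square in~\eqref{eq:cut}. In the coordinates $u$, the squared semi-axes are at most $1+1/(2d^2)$, and the one along $w$ is smaller by a factor $1+1/d$. A cut therefore multiplies the volume by at most
\[
(1+1/(2d^2))^{d/2}(1+1/d)^{-1/2}\le e^{-1/(11d)} .
\]
After a sweep without a cut, \eqref{eq:sep} with $x=x^*$ gives $F(p)-F^*\le3R_s^2$ at every test point. By convexity,
\begin{equation}\label{eq:inner}
F(c+Bu)-F^*\le3R_s^2\qquad\text{whenever }\|u\|_1\le1/(8d).
\end{equation}
This covers all $u$ with $\|u\|\le1/(8d^{3/2})$.

Now use induction on the levels. The set $\mathcal L_S$ contains a ball of radius $R_S/\sqrt{8d\kappa}$, so level $S$ has at most $5.5d^2\log(32d\kappa)$ cuts. For $s<S$, shrink the set in~\eqref{eq:inner} for level $s+1$ towards $x^*$ by the factor $1/(192d)$. The image lies in $\mathcal L_s$. Thus level $s$ has at most $11d^2\log(1536d^{5/2})$ cuts. Both counts are at most $81d^3(s+1)$, which proves the claim. In particular, \eqref{eq:inner} gives $x^*\in\mathbb B(c^{(s)},3R_s)$.

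(c) \emph{The error outside $\Omega$.} If $\|x_K-x^*\|>R_S$, the last projection ensures $\|x^\infty-x^*\|\le2\|x_K-x^*\|$. Since $R_S\ge\kappa r$, Lemma~\ref{le:agd} bounds the contribution of this event by $4\E\|x_K-x^*\|^4/R_S^2\le Cr^2$.

Otherwise, let $s$ be the first level that is not good. The output balls of all higher levels contain $x^*$, and so does $\mathbb B(x_K,R_S)$. Hence $\|x^\infty-x^*\|\le12R_s$. Level $s$ has at most $200d^4(s+1)$ test queries. By~\eqref{eq:err} and Markov's inequality, it fails to be good with probability at most $Cd^{22}(s+1)^{13}r^4/R_s^4$. These events contribute at most $Cr^2\sum_s(s+1)^{13}4^{-s}\le Cr^2$.

(d) \emph{The bounds~\eqref{eq:normal}.} On $\Omega$, convexity and~\eqref{eq:inner} give $\|B^T\nabla F(c)\|\le24d^{3/2}R_0^2$. Therefore $\|b\|\le\|B^T\nabla F(c)\|/r+\|e_c\|\le Pr$.

If $\|y\|\le r/P$, then $\|B^{-1}M^{-1/2}y\|\le1/P$. So $c+M^{-1/2}y$ lies in the convex hull of the final test points, and
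\[
\psi_i(y)\le\psi_i^0(y)\le\sum_p\big[f_i(p)-f_i(c)-\ip{\nabla f_i(c)}{p-c}\big].
\]
The linear terms cancel by symmetry. The average of the right side over $i$ is at most $6dR_0^2\le Pr^2$. This proves~\eqref{eq:normal}, also with $\psi_i^0$ in place of $\psi_i$.

(e) \emph{The displacement of the minimizer.} Define $\Phi^0$ by~\eqref{eq:Phi} with $\psi_i^0$, and let $y'$ be its minimizer. Up to a constant,
\[
\Phi^0(y)=F(x)+\ip{e_c}x+\tfrac{r^2}2\|B^{-1}(x-c)\|^2 .
\]
Since $\|B^{-1}(x^*-c)\|\le1$, the gradient of $\Phi^0$ at $M^{1/2}(x^*-c)$ has norm at most $\|e_c\|+r$. Strong convexity and $M\succeq I$ give $\|c+M^{-1/2}y'-x^*\|\le\|e_c\|+r$.

Let $g_i=\nabla\psi_i^0(y')$. Convexity and nonnegativity imply
\[
\frac rP\|g_i\|\le\ip{g_i}{y'}+\max_{\|u\|\le r/P}\psi_i^0(u).
\]
Also $\ip{\bar g}{y'}=-\ip{b+y'}{y'}\le\|b\|^2/4$. Hence $\frac1n\sum_i\|g_i\|\le P^3r$, and $\frac1n\sum_i\|g_i\|^2\le nP^6r^2=\lambda r^2$. The definition of $\psi_i$ gives $\psi_i(y)\ge\psi_i^0(y')+\ip{g_i}{y-y'}-\|g_i\|^2/(2\lambda)$. Averaging yields
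\[
\Phi(y)\ge\Phi^0(y')+\tfrac12\|y-y'\|^2-r^2/2 .
\]
Since $\Phi(y^*)\le\Phi^0(y')$, we obtain $\|y^*-y'\|\le r$.

\section{The proof of Lemma~\ref{le:mom}}\label{app:C}
\subsection{Supporting Lemmas}
For $\zeta=(\zeta_I)_I$ and $\eta=(\eta_t)_{t<T}$ with components in $\R^d$, define
\[
(\mathcal A\zeta)_t=\sum_{I\ni t}a_I\zeta_I,\qquad
(\mathcal B\eta)_t=h\sum_{I\ni t}a_I^2\sum_{s\in I,\ s\le t}\eta_s .
\]
The next lemma gives a noise that is close to Gaussian and supports pure differential privacy. The construction is in the spirit of the $K$-norm mechanism~\cite{HT} and of likelihood envelopes~\cite{Fitz}.

We use the McMullen--Vitale inequality~\cite{Vitale}. Let $\mathcal K$ be compact and convex, let $\Gamma$ be standard Gaussian, and let $w(\mathcal K)=\E\max_{u\in\mathcal K}\ip\Gamma u$. Then
\begin{equation}\label{eq:MV}
\E\exp\Big(\max_{u\in\mathcal K}\big\{\ip\Gamma u-\tfrac12\|u\|^2\big\}\Big)\le e^{w(\mathcal K)} .
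\end{equation}

\begin{lemma}\label{le:nu}
There is a symmetric density $\nu$, depending only on $d$ and $T$, such that $\KL(\nu\|\gamma)\le1$. For $\zeta\sim\nu$ we have $\E\|\zeta\|^2\le CTd$, and the density $p$ of $\mathcal A\zeta$ satisfies
\[
p(z+\mathcal B\eta)\le\exp\big(128J\sqrt d\,\max_t\|\eta_t\|\big)\,p(z)\qquad\text{for all }z,\eta .
\]
\end{lemma}
\begin{proof}
Define a right inverse $\mathcal D$ of $\mathcal A$ by $(\mathcal Dz)_{I_0}=z_0$ and $(\mathcal Dz)_I=\sqrt J(z_{\min I}-z_{\min I'})$, where $I'$ is the parent of $I$. With $z_{-1}=0$,
\[
\ip\Gamma{\mathcal Dz}=\sum_t\ip{\Gamma'_t}{z_t-z_{t-1}} .
\]
Here $\Gamma'_0=\Gamma_{I_0}$, and for $t\ge1$ the vector $\Gamma'_t$ is $\sqrt J$ times the sum of $\Gamma_I$ over the intervals with $\min I'<t\le\min I$. There is at most one such interval of each length, so $\E\|\Gamma'_t\|\le J\sqrt d$. If $z=\mathcal B\eta$ and $\max_t\|\eta_t\|\le1$, then $\sum_t\|z_t-z_{t-1}\|\le2h\sum_Ia_I^2|I|=16$. Therefore the symmetric compact convex set
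\[
\mathcal K=\big\{\mathcal D\mathcal B\eta/(128J\sqrt d):\ \max_t\|\eta_t\|\le1\big\}
\]
has $w(\mathcal K)\le1/8$. Define
\[
\nu(\zeta)\propto\int_0^\infty\exp\big(-s-\tfrac12\operatorname{dist}(\zeta,s\mathcal K)^2\big)\,ds .
\]
For $u\in\alpha\mathcal K$ we have $\operatorname{dist}(\zeta,(s+\alpha)\mathcal K)\le\operatorname{dist}(\zeta+u,s\mathcal K)$, so $\nu(\zeta+u)\le e^\alpha\nu(\zeta)$. Integrating over the fibers of $\mathcal A$ gives the inequality for $p$.

Let $\chi_s(\zeta)=\max_{u\in s\mathcal K}\{\ip\zeta u-\frac12\|u\|^2\}$ and $W_s=\E e^{\chi_s(\Gamma)}$. By~\eqref{eq:MV}, $1\le W_s\le e^{s/8}$. Thus $\nu$ is well defined. It is a mixture of the densities $\nu_s=\gamma e^{\chi_s}/W_s$, with mixing density at most $e^{-7s/8}$. By symmetry, $\mathcal K$ has radius at most $\sqrt{\pi/2}\,w(\mathcal K)$. Jensen's inequality and Gaussian concentration give
\[
\KL(\nu_s\|\gamma)\le\log\E e^{2\chi_s(\Gamma)}\le\log\E e^{2s\max_{u\in\mathcal K}\ip\Gamma u}\le\frac s4+\frac{\pi s^2}{64}.
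\]
By convexity, $\KL(\nu\|\gamma)\le\int_0^\infty e^{-7s/8}(s/4+\pi s^2/64)\,ds<1$. Finally, $\E\|\zeta\|^2/4\le\KL(\nu\|\gamma)+\log\E e^{\|\Gamma\|^2/4}\le CTd$.
\end{proof}

\begin{lemma}\label{le:ent}
Let $Z$ and $e$ have finite second moments, let $\Ent(Z)$ be finite, and let $\omega\sim\mathcal N(0,s^2I_d)$ be independent of $(Z,e)$. For every matrix $A$ of matching size,
\[
\Ent(Z+A(e+\omega))\ge\Ent(Z)-\E\|e\|^2/(2s^2).
\]
\end{lemma}
\begin{proof}
Put $W=e+\omega$. Conditioning reduces entropy and shears preserve it, so
\[
\Ent(Z)+\Ent(\omega)\le\Ent(Z,W)=\Ent(Z+AW,W)\le\Ent(Z+AW)+\Ent(W).
\]
Gaussian vectors maximize entropy for a given second moment. Hence $\Ent(W)-\Ent(\omega)\le\frac d2\log(1+\E\|e\|^2/(ds^2))$, which proves the claim.
\end{proof}

\subsection{The proof of Lemma~\ref{le:mom}}
Put $\beta=\lambda+1$ and $\Theta=\varsigma^2/n$. Then $\Phi$ is $\beta$-smooth and $\Theta d=\sigma^2J^2r^2$. Let $U_t=(U_{t,I})_I$ be the averaged momenta before step $t$, and let $V_t=\frac1n\sum_iv_{i,t}$.

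For the analysis only, draw an independent $X_0\sim\mathcal N(y_0,\Theta T^{-2}I_d)$ and set $X_{t+1}=X_t+hV_t$. By Lemma~\ref{le:avg}, $\|X_t-y_t\|\le\|X_0-y_0\|+4r/T$. Thus $e_t=\nabla\Phi(y_t)-\nabla\Phi(X_t)$ satisfies
\begin{equation}\label{eq:et}
\E\|e_t\|^2\le\beta^2\,\E\|X_t-y_t\|^2\le\Theta d .
\end{equation}
With $g_t=\nabla\Phi(X_t)+e_t+\bar\omega_t$, we have
\[
U_{t+1,I}=U_{t,I}-ha_Ig_t\quad(I\ni t),\qquad V_t=\sum_{I\ni t}a_IU_{t+1,I},
\]
and the other momenta do not change. Define the potential, the active kinetic energy and the total energy by
\[
\Delta_t=\Phi(X_t)-\Phi^*,\qquad K_t=\tfrac12\sum_{I\ni t}\|U_{t,I}\|^2,\qquad H_t=\Delta_t+\tfrac12\|U_t\|^2 .
\]
In $K_T$ we sum over the intervals containing $T-1$. Let $\mathcal E=\max_{t\le T}\E(\Delta_t+K_t)$. This is finite because the gradients are Lipschitz.

(a) \emph{Moment bounds.} We have $\E\|g_t\|^2\le4\beta\mathcal E+(T+2)\Theta d$, so
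\begin{equation}\label{eq:gt}
Th^2\,\E\|g_t\|^2\le\mathcal E/64+C\Theta d .
\end{equation}
Let $K_t^+=\frac12\sum_{I\ni t}\|U_{t+1,I}\|^2$. Then
\begin{equation}\label{eq:Kplus}
K_t^+\le(\sqrt{K_t}+h\|g_t\|)^2\le1.05K_t+21h^2\|g_t\|^2,\qquad\|V_t\|^2\le4K_t^+ .
\end{equation}
In particular, $\E\|V_t\|^2\le5\mathcal E+C\Theta d$.

(b) \emph{The total energy barely increases.} Step $t$ changes $\frac12\|U\|^2$ by $-h\ip{V_t}{g_t}-h^2\|g_t\|^2$. By smoothness,
\[
H_{t+1}-H_t\le-h\ip{V_t}{e_t+\bar\omega_t}+\tfrac12\beta h^2\|V_t\|^2 .
\]
We have $\E\ip{V_t}{\bar\omega_t}=-2hT\Theta d$ and $\beta Th^2/2\le1/512$. Also $Th\|V_t\|\|e_t\|\le\|V_t\|^2/512+C\|e_t\|^2$. Summing gives
\begin{equation}\label{eq:energy}
\E H_t\le\E H_0+\tfrac5{256}\mathcal E+C\Theta d,\qquad t\le T .
\end{equation}

(c) \emph{The entropy barely decreases.} A step acts on $(X,U)\in\R^{2Td}$ in three parts. It shears $U$ by a function of $X$, adds a linear image of $e_t+\bar\omega_t$, and shears $X$ by a function of $U$. The shears preserve entropy. The vector $\bar\omega_t\sim\mathcal N(0,T\Theta I_d)$ is independent of $(X_t,U_t,e_t)$. By Lemma~\ref{le:ent} and~\eqref{eq:et}, each step loses at most $d/(2T)$. Thus
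\begin{equation}\label{eq:entropy}
\Ent(X_t,U_t)\ge\Ent(X_0,U_0)-d/2 .
\end{equation}

(d) \emph{The active energy is bounded.} Define the free energy
\[
\mathcal F_t=\E H_t-\Theta\Ent(X_t,U_t)+\Theta Td\log(2\pi\Theta).
\]
The vector $U_0/\sqrt\Theta=n^{-1/2}\sum_i\zeta_i$ has the same second moment as $\zeta_1$. By the entropy power inequality~\cite{CT}, its entropy is at least $\Ent(\zeta_1)$. Its relative entropy with respect to $\gamma$ is therefore at most $1$, and
\[
\mathcal F_0\le\Delta+\frac{\beta\Theta d}{2T^2}+\Theta+\Theta d\log T\le\Delta+C\Theta dJ .
\]
For a lower bound on $\mathcal F_t$, regard $H_t$, $\Delta_t$ and $K_t$ as functions of the state. Consider the density proportional to $\exp(-[H_t-\frac{63}{64}(\Delta_t+K_t)]/\Theta)$. By strong convexity, its normalizing constant is at most $(2\pi\Theta)^{Td}64^{(J+2)d/2}$. The relative entropy of $(X_t,U_t)$ with respect to this density is nonnegative, which gives
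\[
\tfrac{63}{64}\E(\Delta_t+K_t)\le\mathcal F_t+C\Theta dJ .
\]
Combining these bounds with~\eqref{eq:energy} and~\eqref{eq:entropy} yields $\frac{247}{256}\mathcal E\le\Delta+C\Theta dJ$. Hence
\begin{equation}\label{eq:E}
\mathcal E\le1.04\,\Delta+C\Theta dJ .
\end{equation}
With~\eqref{eq:et}, this proves the second claim of the lemma.

(e) \emph{Averaging contracts the gap.} Let $Z_t=\ip{U_{t,I_0}}{X_t-y^*}$. Then
\[
(Z_{t+1}-Z_t)/h=-\ip{g_t}{X_t-y^*}+\ip{U_{t+1,I_0}}{V_t}.
\]
Strong convexity and~\eqref{eq:et} give $\E\ip{g_t}{X_t-y^*}\ge\E\Delta_t-\Theta d/2$. By~\eqref{eq:Kplus}, the last inner product is at most $2\sqrt2K_t^+\le3K_t+60h^2\|g_t\|^2$. Using $\E K_t\le\mathcal E-\E\Delta_t$ and~\eqref{eq:gt}, we get
\[
4\E\Delta_t\le(3+\tfrac1{64})\mathcal E+C\Theta d-\E(Z_{t+1}-Z_t)/h .
\]
Now $\E Z_0=0$, $|Z_T|\le\Delta_T+K_T$ and $Th=4$. Averaging over $t<T$ and applying~\eqref{eq:E},
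\[
\frac1T\sum_{t<T}\E\Delta_t\le\frac{3+\frac1{64}+\frac14}4\,\mathcal E+C\Theta d\le0.85\,\Delta+C\Theta dJ .
\]
By convexity, the same bound holds for the expected gap at $X^+=\frac1T\sum_{t<T}X_t$. Smoothness and Young's inequality give
\[
\Phi(y^+)-\Phi^*\le1.05\,(\Phi(X^+)-\Phi^*)+C\beta\|y^+-X^+\|^2 .
\]
The first claim follows from~\eqref{eq:et} and $1.05\cdot0.85<0.9$.

\section{The proof of Lemma~\ref{le:samp}}\label{app:D}
Put $\ell(y)=\frac1n\sum_i\|\nabla\psi_i(y)\|$ and $\rho=r/P^3$.

(a) \emph{Large local gradients force progress.} Fix $y$, let $g_i=\nabla\psi_i(y)$, and let $u_i$ have norm $r/P$ and point along $g_i$. Convexity and nonnegativity give
\[
\psi_i(y)+\ip{g_i}{y^\circ-y}+\rho\|g_i\|\le\psi_i(y^\circ+P^{-2}u_i)\le\psi_i(y^*)+P^{-2}\psi_i(u_i).
\]
The quadratic $Q(y)=\frac12\|y\|^2+\ip by$ is at least $-P^2r^2/2$, so $Q(y^\circ)\le Q(y^*)+r^2/2$. Moreover, $\ip{\nabla Q(y)}{y-y^\circ}=Q(y)-Q(y^\circ)+\frac12\|y-y^\circ\|^2$. Average over $i$, and use~\eqref{eq:normal} and $\Phi(y)\ge\Phi^*$. This gives
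\begin{equation}\label{eq:self}
\ip{\nabla\Phi(y)}{y-y^\circ}\ge\rho\,\ell(y)+\tfrac12\|y-y^\circ\|^2-r^2 .
\end{equation}

(b) \emph{One step.} Given the past, the $v_i$ are independent, $\E v_i=g_i/T$, and $\E\|v_i\|^2\le3\pi_iw_i^2$. On $\mathbb B(0,Pr)$ we have $\|\nabla\Phi\|^2\le Tr^2$. This ball contains $y^\circ$, and the averaging error changes $\|y_{t+1}-y^\circ\|^2$ by at most $4r^2/T$. Therefore $E_t=\E\|y_t-y^\circ\|^2$ satisfies, by~\eqref{eq:self},
\begin{equation}\label{eq:Et}
E_{t+1}\le\Big(1-\frac1T\Big)E_t+\frac{7r^2-2\rho\,\E\ell(y_t)}T+\frac{3\sigma^2}{n^2}\sum_i\E[\pi_ik_i^4].
\end{equation}

(c) \emph{The counters.} Let $W_t=\frac1n\sum_i\E k_i^5$ before step $t$, so that $W_0=1$. For $k\ge1$ we have $k^4\le(k+1)^5-k^5\le31k^4$. By the first inequality, the last terms of~\eqref{eq:Et} sum to at most $3\sigma^2r^2W_T$.

Next, $\|g_i\|\le Z:=\lambda Pr=P^7\sqrt n$. Considering whether $\|g_i\|\le k_i^3$ shows that $k_i^2\|g_i\|\le k_i^5+Z^{2/3}\|g_i\|$. Since $T\pi_ik_i^4\le k_i^4+k_i^2\|g_i\|$, it follows that
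\[
W_{t+1}\le(1+62/T)W_t+31Z^{2/3}\,\E\ell(y_t)/T .
\]
Thus $W_T\le C(1+Z^{2/3}\ell_*)$, where $\ell_*=\frac1T\sum_{t<T}\E\ell(y_t)$.

(d) \emph{Conclusion.} The weights obtained by unrolling~\eqref{eq:Et} lie in $[1/4,1]$, so
\[
E_T\le e^{-1}E_0+C\sigma^2r^2+\big(C\sigma^2r^2Z^{2/3}-\rho/2\big)\ell_* .
\]
Since $\sigma^2\le P$, we have $\sigma^2r^2Z^{2/3}/\rho\le P^{26/3}n^{-1/6}\le C_0^{-1/6}$. The coefficient of $\ell_*$ is therefore nonpositive when $C_0$ is large enough.

\section{The proof of Theorem~\ref{th:priv}}\label{app:E}
All messages, including their timing, are functions of the inputs of $\Avg$ and of independent randomness. It suffices to prove privacy when these inputs are released. Say that a release has \emph{cost} $\alpha$ if it is $\alpha\epsilon_0$-differentially private given the earlier releases. Likelihood ratios multiply, so costs add along each transcript. Fix two adjacent sets that differ at agent $i$.

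(a) \emph{Phases 1 and 2.} The log-density of $\sigma\xi$ is $(d/\sigma)$-Lipschitz, so $\Grad(\cdot,\sigma)$ costs $1/\sigma$. The two queries at noise level $1$ cost $2$. For every $K$, iteration~\eqref{eq:agd} costs at most $\theta/(1-q)=4$. The sweeps cost at most $\sum_s(s+1)^{-2}<2$.

(b) \emph{The reduced functions.} Since $M\succeq I$, the two versions of $\nabla\psi_i^0$ differ by at most $2\delta$ everywhere. By $\lambda$-strong convexity, the minimizers $u$ in the definition of $\psi_i(y)$ differ by at most $2\delta/\lambda$. As $\nabla\psi_i(y)=\lambda(y-u)$, the two versions of $\nabla\psi_i$ differ by at most $2\delta$ as well. This does not require the event $\Omega$.

(c) \emph{A momentum stage.} Condition on all randomness except $\zeta_i$. Then $y_t$ and the other agents' inputs at step $t$ are functions of $v_{i,0},\dots,v_{i,t-1}$. These functions are the same for the two sets. Writing $v=(v_{i,t})_t$ and $g(v)_t=\nabla\phi_i(y_t)+\omega_{i,t}$, we have
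\[
v+\mathcal Bg(v)=\varsigma\mathcal A\zeta_i .
\]
Component $t$ of $\mathcal Bg(v)$ depends only on earlier components of $v$. The map $v\mapsto v+\mathcal Bg(v)$ is therefore a measure-preserving bijection, and $v$ has density $\varsigma^{-Td}p((v+\mathcal Bg(v))/\varsigma)$. By (b) and Lemma~\ref{le:nu}, the log-likelihood ratio is at most $128J\sqrt d\cdot2\delta/\varsigma=256\epsilon_0/\sigma$. Integrating out the conditioning shows that the stage costs at most $256/\sigma$.

(d) \emph{A sampling stage.} Release the firing indicators too, so that $y_t$ and $k_i$ are determined by the past. The two values of $\pi_i$ differ by at most $2\delta/(Tw_i)$, and both lie in $[1/T,1/2]$. A step without firing contributes at most $4\delta/(T\sigma)$ to the log-likelihood ratio. The map $g\mapsto wg/(w+\|g\|)$ is $1$-Lipschitz, so the $k$th firing contributes at most $(2\delta+2d\delta)/(\sigma k^2)$. The stage costs at most $(4+4\sum_kk^{-2})/\sigma\le11/\sigma$.

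The total cost is at most $8+256\sum_{s\ge1}1.02^{-s}=12808<2^{14}$, as required.

\section{The proof of Theorem~\ref{th:low}}\label{app:F}
We use the original units, and let agent $1$ compute $\hat x$. Take $f_i(x)=\frac\mu2\|x\|^2-\ip{a_i}x$, where the $a_i$ are independent with density proportional to $e^{-\epsilon\|a\|/\delta}$. Then $x^*=\bar a/\mu$.

Conditioning on one more message constrains only its sender's input and randomness. The agents' input--randomness pairs thus remain independent given any finite part of the transcript $\mathcal H$. By martingale convergence, they are independent given all of it. With $m_i=\E[a_i\mid\mathcal H]$, it follows that
\begin{equation}\label{eq:bayes}
\E\|\hat x-x^*\|^2\ge\frac1{n^2\mu^2}\sum_{i=2}^n\E\|a_i-m_i\|^2 .
\end{equation}
Let $p$ be the conditional density of $a_i$ given $\mathcal H$. Apply privacy along a chain of $\lceil\|a-a'\|/\delta\rceil$ adjacent inputs and take the prior into account. For almost every transcript,
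\[
p(a')\ge\exp\big(-\epsilon-2\epsilon\|a-a'\|/\delta\big)\,p(a)
\]
for almost all pairs $(a,a')$, and hence for all pairs of Lebesgue points of $p$. Take $a'=m_i+e^2(a-m_i)$ and integrate in $a$. Since $2(e^2-1)<13$,
\[
1\ge e^{2d-\epsilon}\,\E\big[e^{-13\epsilon\|a_i-m_i\|/\delta}\mid\mathcal H\big].
\]
For $\epsilon\le d$, Jensen's inequality gives $\E\|a_i-m_i\|\ge d\delta/(13\epsilon)$. The right side of~\eqref{eq:bayes} is then at least $(n-1)\cR/(169n)\ge\cR/338$. The matching upper bound for $n\ge n_0$ follows from Theorems~\ref{th:main} and~\ref{th:priv}.

\end{document}
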